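# Identifying the Joint Distribution of Potential Outcomes under Support Restrictions across Doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support restrictions link potential outcomes at different doses, so the marginal distribution at one dose can be informative about the effect of another. I determine exactly what it reveals. Under monotone treatment response, for any set of doses and any marginals, the identification region of the joint distribution of two potential outcomes consists of all distributions that are at least as concordant as one explicit distribution. The same holds under bounded marginal effects or diminishing average returns when an interval of doses is observed. This gives uniformly sharp bounds on the integrated distribution of treatment effects. Conversely, every lower bound on concordance that respects the support restriction is generated by some intermediate marginals. In exponential families and unimodal location families, intermediate doses add nothing to monotone treatment response. For a topologically generic family, however, monotone treatment response implies rank invariance and point identifies the distribution of treatment effects.

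## 1 Introduction

This paper asks which joint distributions of potential outcomes remain possible when a support restriction holds between every two doses of a treatment and the marginal distribution at each dose is known. Let $Y_t$ be the potential outcome at dose $t\in[0,1]$ and let $\Delta=Y_1-Y_0$. The joint distribution of $(Y_0,Y_1)$ determines the distribution of treatment effects (DTE),
$$F_\Delta(\delta)=\Pr(\Delta\le\delta),$$
and shows how gains vary with the untreated outcome.

Many experiments assign more than two doses. Without restrictions, the intermediate arms say nothing about $(Y_0,Y_1)$, because the other potential outcomes could be independent of this pair. Monotone treatment response (MTR), introduced by Manski (1997), changes this. An individual who moves from $y_0$ to $y_1$ must lie between these values at every intermediate dose, and the intermediate marginals must have room for all individuals at once.

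Most of the literature considers two doses. Makarov (1981) and Fan and Park (2010) bounded the DTE given two marginals. Kim (2014) added support restrictions, including MTR and concave and convex treatment response, and derived a dual representation of the bounds. Rogers (1999), Arnold et al. (2020) and Nutz and Wang (2022) studied the least concordant joint distribution under MTR, which maximizes the variance of $\Delta$. The closest work with more doses is Côté and Wang (2026). They found the extreme values of $\Pr(\Delta>\delta)$ at a given $\delta$ under MTR, allowing for finitely many partial treatments. They also gave a discrete example in which a partial treatment leaves only one joint distribution. To my knowledge, the identification region itself, and even the sharp variance bound, have not been described beyond two doses.

I obtain three main results. First, all the information in the intermediate doses amounts to a single lower bound on the joint distribution function. The bound is itself a distribution function and has an explicit formula. Second, every distribution that satisfies the support restriction can occur as this bound. Third, with a continuous dose, MTR implies rank invariance for a generic family of marginals. The last result contrasts with standard parametric models. In a location model with a continuous density, for instance, intermediate doses are uninformative for all effect sizes exactly when the density is unimodal.

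The proof borrows from the combinatorics of permutations. The bound is a form of the min-plus, or Demazure, product. See Tiskin (2015) and Pflueger (2022) for permutations, and Defant (2025) and Presniakov and Tiskin (2026) for copulas. The key induction adapts the lifting property of the Bruhat order (Björner and Brenti (2005), Chapter 2). Its finite version is also related to cut conditions for planar multicommodity flows (Nagamochi and Ibaraki (1990)). My proofs do not rely on these results.

Section 2 sets up the model and derives the bound. Section 3 states the main results and applies them to economic examples. Section 4 gives numerical illustrations, and Section 5 concludes. Proofs of the theorems and corollaries are collected in Appendix A.

## 2 Basic Setup, Two-Dose Bounds and Threshold Paths

### 2.1 Basic Setup

Let $T\subset[0,1]$ be a set of doses containing $0$ and $1$. For each $t\in T$, the real-valued potential outcome $Y_t$ has a known distribution $\mu_t$ with distribution function $F_t$. Atoms are allowed. For a given $L\in(0,\infty]$, the support restriction is
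$$\Pr\big(0\le Y_t-Y_s\le L(t-s)\big)=1\quad\text{for all }s<t\text{ in }T.\tag{1}$$

**Assumption 1.** (i) Either $L=\infty$ or $T=[0,1]$. (ii) $F_t(y)\le F_s(y)\le F_t(y+L(t-s))$ for all $y$ and all $s<t$ in $T$, where $F_t(\infty)=1$.

Part (ii) only says that the model is not refuted. It follows from (1), and it implies that the quantile process $F_t^{-1}(U)$, with $U$ uniform, satisfies (1).

A process $(Y_t)_{t\in T}$ is *admissible* if it has the given marginals and satisfies (1). The *identification region* $\Theta$ is the set of distributions of $(Y_0,Y_1)$ over admissible processes.

**Example 1** (Monotone Treatment Response). MTR is the case $L=\infty$. The set of doses is arbitrary.

**Example 2** (Bounded Marginal Effects). Let $Y_t$ be consumption after a cash transfer of $Lt$. Then (1) says that each household's marginal propensity to consume lies between zero and one.

**Example 3** (Concave/Convex Treatment Response). As in Kim (2014), suppose that the outcome $W$ without treatment is observed, and condition on $W=w$. Let $Y(r)>w$ be the outcome at input $r\in[r_0,r_1]$, where $r_0>0$. For two inputs $r<r'$, Kim's concavity restriction is
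$$Y(r)-w\le Y(r')-w\le \frac{r'}{r}\,(Y(r)-w).$$
Imposed on all pairs, this is (1) for the outcome $\log(Y-w)$, with $L=\log(r_1/r_0)$ and $t=\log(r/r_0)/L$. Kim's convexity restriction is MTR for the average return $(Y(r)-w)/r$.

Let $\Pi(\mu_0,\mu_1)$ be the set of joint distributions with marginals $\mu_0$ and $\mu_1$. For $\pi$ in this set, define
$$K_\pi(x,y)=\pi(Y_0\le x,\ Y_1>y).$$
The distribution function of $\pi$ is $F_0(x)-K_\pi(x,y)$. I write $\pi\succeq\pi'$, and say that $\pi$ is *at least as concordant* as $\pi'$, if the two have the same marginals and $K_\pi\le K_{\pi'}$. The most concordant distribution is the comonotone one, for which $K_\pi(x,y)=\max\{F_0(x)-F_1(y),0\}$.

### 2.2 Bounds without Intermediate Doses

Let $H=F_0-F_1$. Under MTR, $H(z)$ is the fraction of the population that treatment carries across the threshold $z$.

**Lemma 1** (Arnold et al. (2020), Nutz and Wang (2022)). *Let $T=\{0,1\}$ and $L=\infty$. Then $\Theta$ has a least concordant element $\pi$, and $K_\pi(x,y)=\inf_{x\le z\le y}H(z)$ for $x\le y$.*

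The upper bound is easy to see: anyone with $Y_0\le x$ and $Y_1>y$ crosses every threshold between $x$ and $y$.

### 2.3 Threshold Paths

Intermediate doses allow the threshold to rise with the dose. Suppose that dose $1/2$ is observed and $x\le y$. Anyone with $Y_0\le x$ and $Y_1>y$ either crosses $x$ before dose $1/2$ or crosses $y$ after it. Hence
$$K_\pi(x,y)\le\{F_0(x)-F_{1/2}(x)\}+\{F_{1/2}(y)-F_1(y)\}.$$

In general, a *threshold path* from $(0,x)$ to $(t,y)$ consists of doses in $T$ and levels,
$$0=t_0\le s_1\le t_1\le\dots\le s_n\le t_n\le s_{n+1}=t,\qquad x=a_0\le a_1\le\dots\le a_{n+1}=y,$$
such that $s_{k+1}-t_k=(a_{k+1}-a_k)/L$ for $k=0,\dots,n$. The path has a *plateau* at level $a_k$ from $s_k$ to $t_k$, and rises with slope $L$ between plateaus. Under MTR, $s_{k+1}=t_k$ and the path is a staircase. A path exists exactly when $x\le y$ and $(y-x)/L\le t$. In that case define
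$$K_t(x,y)=\inf\sum_{k=1}^n\big\{F_{s_k}(a_k)-F_{t_k}(a_k)\big\},\tag{2}$$
where the infimum is over all threshold paths from $(0,x)$ to $(t,y)$. I call the sum the *cost* of the path. In the remaining cases, set $K_t(x,y)=F_0(x)-F_t(y)$ if $y<x$, and $K_t(x,y)=0$ if $(y-x)/L>t$.

**Lemma 2.** *Every admissible process satisfies $\Pr(Y_0\le x,Y_t>y)\le K_t(x,y)$, with equality when no threshold path exists.*

*Proof.* The two cases without a path follow directly from (1). Given a path, $Y_{t_k}\le a_k$ implies $Y_{s_{k+1}}\le a_{k+1}$. So if $Y_0\le x$ and $Y_t>y$, there is a largest $k\in\{1,\dots,n\}$ with $Y_{s_k}\le a_k$, and for this $k$ one has $Y_{t_k}>a_k$. The event $\{Y_{s_k}\le a_k<Y_{t_k}\}$ has probability $F_{s_k}(a_k)-F_{t_k}(a_k)$. Summing over $k$ gives the bound. ∎

## 3 Main Results

### 3.1 Characterization

The inequalities in Lemma 2 can all bind together, and they exhaust the implications of the model for $(Y_0,Y_1)$.

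**Theorem 1.** *Let Assumption 1 hold.*

*(i) There is an admissible process $Y^*$ such that*
$$\Pr(Y_0^*\le x,\ Y_t^*>y)=K_t(x,y)\quad\text{for all }t\in T\text{ and }x,y\in\mathbb R.$$

*(ii) If $\pi^*$ is the distribution of $(Y_0^*,Y_1^*)$, then*
$$\Theta=\{\pi\in\Pi(\mu_0,\mu_1):K_\pi\le K_1\}=\{\pi:\pi\succeq\pi^*\}.$$

The idea is as follows. The marginals determine how many individuals cross each threshold between two doses, but not who crosses. In $Y^*$, the eligible individuals with the lowest untreated outcome always cross first. To reach any other $\pi\succeq\pi^*$, I start from $\pi$ and undo the crossings one at a time, always sending back those with the lowest untreated outcome. The inequalities survive each step, and at dose zero they force everyone back to his or her starting point.

The process $Y^*$ is not obtained by chaining the distributions in Lemma 1, since two successive rank reversals can cancel. Priority depends on $Y_0$ throughout. Nutz et al. (2020) constructed a process with a similar simultaneous optimality property under a martingale constraint.

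**Corollary 1.** *Let Assumption 1 hold and let $\mu_0$ and $\mu_1$ have finite means.*

*(i) For all $\delta\in\mathbb R$,*
$$\int\max\{F_0(x)-F_1(x+\delta),0\}\,dx\ \le\ \int_\delta^\infty\{1-F_\Delta(v)\}\,dv\ \le\ \int K_1(x,x+\delta)\,dx.$$
*The comonotone distribution attains the lower bound for all $\delta$, and $\pi^*$ attains the upper bound for all $\delta$. In particular, $\pi^*$ maximizes $E[\varphi(\Delta)]$ for every convex $\varphi$.*

*(ii) For every $\theta$ with $F_0(\theta)>0$, the sharp upper bound on $E[\Delta\mid Y_0\le\theta]$ is*
$$\frac{1}{F_0(\theta)}\int K_1(\min\{\theta,y\},y)\,dy.$$

*(iii) The DTE is point identified if and only if $K_1(x,y)=\max\{F_0(x)-F_1(y),0\}$ for all $x,y$.*

Kaji and Cao (2023) bounded subgroup effects such as the one in (ii) using two marginals.

**Remark 1** (Computation). Under MTR with finitely many doses and outcome values $b_1<\dots<b_m$, the proof of Theorem 1 shows that for consecutive doses $s<t$,
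$$K_t(x,b_i)=\min\{K_s(x,b_i)+F_s(b_i)-F_t(b_i),\ K_t(x,b_{i-1})\},$$
where $K_t(x,b_0)=F_0(x)$. The whole region is therefore found in $O(m^2|T|)$ operations.

**Remark 2** (Role of Assumption 1(i)). With finite $L$ and finitely many doses, a least concordant element need not exist. Let $T=\{0,1\}$ and $L=2$, with $\mu_0$ uniform on $\{1,2,3\}$ and $\mu_1$ uniform on $\{2,3,4\}$. The matchings $\{(1,3),(2,2),(3,4)\}$ and $\{(1,2),(2,4),(3,3)\}$ are both admissible. An admissible distribution less concordant than both would put mass $1/3$ on each of $(1,3)$ and $(2,4)$. That leaves $(3,2)$, which violates (1).

### 3.2 Identifying Power of Intermediate Doses

Theorem 1 has an exact converse.

**Theorem 2.** *Let $T=[0,1]$ and $L\in(0,\infty]$. Let $\pi^\circ\in\Pi(\mu_0,\mu_1)$ be any distribution with $\pi^\circ(0\le Y_1-Y_0\le L)=1$. There are intermediate marginals satisfying Assumption 1 for which $\Theta=\{\pi:\pi\succeq\pi^\circ\}$.*

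Theorems 1 and 2 together classify the possible identification regions. In particular, any feasible pair of end marginals is compatible with point identification. They also show that the conclusion of Theorem 1 is preserved when other restrictions are chained, provided that each restriction is equivalent to a lower bound on concordance.

**Corollary 2.** *Let $\pi'\in\Pi(\nu_0,\nu_1)$, $\pi''\in\Pi(\nu_1,\nu_2)$ and $\pi\in\Pi(\nu_0,\nu_2)$, for arbitrary distributions $\nu_j$ on $\mathbb R$. There is a vector $(V_0,V_1,V_2)$ such that $(V_0,V_1)$ is at least as concordant as $\pi'$, $(V_1,V_2)$ is at least as concordant as $\pi''$, and $(V_0,V_2)\sim\pi$, if and only if*
$$K_\pi(x,y)\le\inf_z\{K_{\pi'}(x,z)+K_{\pi''}(z,y)\}\quad\text{for all }x,y.$$

For uniform marginals, the right side is the Demazure product of Defant (2025) and Presniakov and Tiskin (2026), who showed that it defines a copula. Corollary 2 shows that exactly the copulas above it can be realized.

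I now ask how common point identification is. Let $T=[0,1]$ and $L=\infty$. Let $\mathcal M$ be the set of stochastically increasing families with densities $f_t$ such that $t\mapsto f_t$ is continuous in $L^1(\mathbb R)$. It is a complete metric space under $\sup_t\|f_t-\tilde f_t\|_1$. A process is *rank invariant* if $F_t(Y_t)=F_0(Y_0)$ almost surely for each $t$.

**Theorem 3.** *The families for which MTR implies rank invariance form a dense $G_\delta$ subset of $\mathcal M$. For these families the DTE is point identified.*

**Remark 3** (Fragility of the sharp bounds). Theorem 3 is a topological statement and does not justify assuming rank invariance. If $-\partial F_t(y)/\partial t$ is continuous and positive, then $K_1(x,y)>0$ for all $x\le y$, and point identification fails. The theorem does limit what a sample can show. With independent draws of a randomized dose and its outcome, the rejection probability of any test is continuous on $\mathcal M$. A level-$\alpha$ test of point identification therefore has power at most $\alpha$ everywhere on $\mathcal M$. Outer bounds remain available, since each fixed threshold path gives a valid inequality.

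### 3.3 Economic Examples

#### 3.3.1 Monotone Treatment Response

Call the intermediate doses *uninformative* if $\Theta$ equals the region for $T=\{0,1\}$. Let
$$R_t(y)=\frac{F_0(y)-F_t(y)}{H(y)}$$
be the share of the crossings of $y$ that have occurred by dose $t$.

**Corollary 3.** *Under MTR, the intermediate doses are uninformative if and only if $K_1(x,y)=\inf_{x\le z\le y}H(z)$ for all $x\le y$. This holds if each $R_t$ is nonincreasing on $\{H>0\}$. In particular, it holds for every exponential family $d\mu_t(y)\propto e^{\vartheta(t)y}d\nu(y)$ with $\vartheta$ nondecreasing.*

Extra arms can therefore help only if, at some dose, a higher threshold is further along in its response than a lower one. They never help for Poisson outcomes, binomial outcomes with a fixed number of trials, or normal outcomes with a fixed variance.

#### 3.3.2 Location Shifts

**Corollary 4.** *Let $T=[0,1]$ and $F_t(y)=G(y-\tau t)$, where $G$ has density $g$ and $0<\tau<L$.*

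*(i) If $g$ is unimodal, then for $0\le y-x\le L$,*
$$K_1(x,y)=\min\{G(x)-G(x-d),\ G(y-\tau+d)-G(y-\tau)\},\qquad d=\tau\Big(1-\frac{y-x}{L}\Big).$$

*(ii) If $g$ is also symmetric about zero and has a finite mean, then for $0\le\delta<L$,*
$$\pi^*(\Delta>\delta)=\bar G\Big(\frac{\delta-\tau}{2}\Big)-\kappa\,\bar G\Big(\frac{\tau+\kappa\delta}{2}\Big),\qquad \bar G=1-G,\quad \kappa=1-\frac{2\tau}{L}.$$

*(iii) Let $L=\infty$ and let $g$ be any continuous density. The intermediate doses are uninformative for every $\tau>0$ if and only if $g$ is unimodal.*

When $L=2\tau$, part (ii) says that the most dispersed DTE is that of $\tau+2Y_0$ censored to $[0,2\tau]$.

#### 3.3.3 Concave/Convex Treatment Response

The concordance order is unchanged by strictly increasing transformations of each outcome. Given $W=w$, Theorem 1 therefore describes the region in Example 3. It applies to any set of inputs in the convex case and to an interval of inputs in the concave case. The bounds in Corollary 1(i) hold conditionally on $W$ once $K_1$ is expressed in the original units.

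The pairwise restrictions in Example 3 concern average returns. With three or more positive inputs, concavity or convexity of the entire response curve is stronger. Under that stronger assumption my bounds are valid but need not be sharp.

## 4 Numerical Illustration

First consider MTR with outcomes in $\{0,1,2\}$ and three arms:
$$\mu_0=(0.4,\,0.4,\,0.2),\qquad \mu_{1/2}=(0.3+c,\ 0.4-2c,\ 0.3+c),\qquad \mu_1=(0.2,\,0.4,\,0.4),$$
where $|c|\le0.1$. Mean outcomes do not depend on $c$. Formula (2) gives $K_1(0,1)=\min\{0.2,\,0.2-2c\}$. Table 1 shows that the dispersion of the middle arm moves the model from no gain to point identification.

*Table 1: Identification regions with one intermediate dose*

| | $\Pr(\Delta=2)$ | $\operatorname{Var}(\Delta)$ |
|---|---|---|
| No middle arm, or $c\le0$ | $[0,\,0.2]$ | $[0.24,\,0.64]$ |
| $c=0.05$ | $[0,\,0.1]$ | $[0.24,\,0.44]$ |
| $c=0.1$ | $\{0\}$ | $\{0.24\}$ |

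Next let $\mu_t$ be uniform on $[(t-1)/2,(t+1)/2]$, so that $\tau=1/2$. Table 2 reports sharp upper bounds on the variance. The restricted entries with all doses follow from Corollary 4(ii). With two doses and $L=1$, the largest variance of a variable in $[0,1]$ is attained by $Y_1=Y_0+\mathbf 1\{Y_0<0\}$. Intermediate doses add nothing under MTR, but they lower the bound by a third when marginal effects are at most one.

*Table 2: Sharp upper bounds on $\operatorname{Var}(\Delta)$*

| Restriction | Two doses | All doses |
|---|---|---|
| None | $1/3$ | $1/3$ |
| MTR | $7/24$ | $7/24$ |
| $L=1$ | $1/4$ | $1/6$ |

Finally, doses can be strong complements. Let the outcome at dose $j/n$ be $j$ or $j+3/2$ with equal probability, for $j=0,\dots,n$. Under MTR the two halves of the population cannot change places between consecutive doses, so $\Delta=n$. If any one intermediate arm is dropped, they can change places across the gap, and every joint distribution of $(Y_0,Y_1)$ with the given marginals becomes admissible.

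## 5 Conclusion

For a pair of potential outcomes, MTR across any number of doses is equivalent to one lower bound on concordance. With an interval of doses, so are bounded marginal effects and diminishing average returns. The bound is the cost of a cheapest threshold path. It can lie anywhere between the two-dose benchmark and rank invariance.

The argument uses the total order of both doses and outcomes. Factorial designs, vector outcomes and concavity of the entire response curve are not covered and remain to be studied.

## Appendix A

### Proof of Theorem 1

I begin with two lemmas.

**Lemma A.1.** *For $s\le t$ in $T$:*

*(a) $K_0(x,y)=\max\{F_0(x)-F_0(y),0\}$ and $0\le K_t(x,y)\le F_0(x)$.*

*(b) $K_t(x,y)\le K_s(x,y)+F_s(y)-F_t(y)$.*

*(c) $K_t(x,y)\le K_s(x,y')$ whenever $y'\le y$ and $t-s=(y-y')/L$.*

*Proof.* (a) Only the upper bound needs comment. When a path exists, take the one whose only plateau is at level $x$.

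(b) If $y<x$, there is equality. If $(y-x)/L>t$, the left side is zero. If a path to $(s,y)$ exists, append a plateau at level $y$ from $s$ to $t$. In the remaining case, $r=(y-x)/L$ lies in $(s,t]$. The path whose only plateau is at level $y$ then costs $F_r(y)-F_t(y)\le F_s(y)-F_t(y)$.

(c) If $y'\ge x$, then either both sides are zero, or every path to $(s,y')$ extends to $(t,y)$ at no cost. Suppose that $y'<x$, so that the right side is $F_0(x)-F_s(y')$. If $y<x$, use $F_t(y)\ge F_s(y')$. If $y\ge x$, let $r=s+(x-y')/L$. The path whose only plateau is at level $x$ costs $F_0(x)-F_r(x)$, and $F_r(x)\ge F_s(y')$. ∎

Now fix levels $b_1<\dots<b_m$ and let $q(v)=\#\{i:b_i<v\}$. Each individual has a permanent label $B\sim\mu_0$ and a state $X\in\{0,\dots,m\}$, initially $q(B)$. For a distribution $\rho$ of $(B,X)$, write
$$J_\rho(x,i)=\rho(B\le x,\ X\ge i),\qquad i=0,\dots,m+1.$$

A *move* $(i,h)$, with $1\le i\le m$ and $h\ge0$, transfers a subpopulation of mass $h$ from state $i-1$ to state $i$. It is feasible if state $i-1$ has mass at least $h$. An *execution* of a sequence of moves is a choice, possibly randomized, of who is transferred at each move. The distribution of the state does not depend on the execution.

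The *greedy* execution always transfers those with the lowest labels, breaking ties at random. A greedy move $(i,h)$ leaves $J(x,l)$ unchanged for $l\ne i$ and replaces $J(x,i)$ by
$$\min\{J(x,i)+h,\ J(x,i-1)\}.\tag{A.1}$$

**Lemma A.2.** *Fix a finite sequence of feasible moves, and let $\rho^*$ be the result of the greedy execution. If $\rho$ has the same marginals as $\rho^*$ and $J_\rho\le J_{\rho^*}$, then some execution results in $\rho$.*

*Proof.* Use induction on the number of moves. With no moves, $\rho^*$ is comonotone, so $J_\rho\ge J_{\rho^*}$ by the Fréchet inequality. Hence $\rho=\rho^*$.

Otherwise let $(i,h)$ be the last move, and let $\sigma^*$ be the greedy distribution just before it. Under $\rho$, state $i$ has mass at least $h$. Send the mass $h$ with the lowest labels in state $i$ back to state $i-1$. The resulting distribution $\sigma$ has the marginals of $\sigma^*$. For $l\ne i$,
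$$J_\sigma(x,l)=J_\rho(x,l)\le J_{\rho^*}(x,l)=J_{\sigma^*}(x,l).$$
By (A.1), $J_\rho(x,i)-h\le J_{\sigma^*}(x,i)$. Therefore
$$J_\sigma(x,i)=\max\{J_\rho(x,i)-h,\ J_\rho(x,i+1)\}\le\max\{J_{\sigma^*}(x,i),\ J_{\sigma^*}(x,i+1)\}=J_{\sigma^*}(x,i).$$
By induction, some execution of the earlier moves results in $\sigma$. Execute the last move by transferring from state $i-1$ a subpopulation with the same label distribution as the one sent back. The result is $\rho$. ∎

**Step 1: A finite model.** Take doses $0=r_0<\dots<r_N$ in $T$. If $L<\infty$, require $r_j=j\eta$ and $b_{i+1}-b_i=L\eta$ for some $\eta>0$. Put
$$h_{ji}=F_{r_{j-1}}(b_i)-F_{r_j}(b_i)\ge0.$$
Round $j$ consists of the moves $(i,h_{ji})$. They are made in the order $i=1,\dots,m$ if $L=\infty$, and in the order $i=m,\dots,1$ if $L<\infty$. Write $j'=j$ in the first case and $j'=j-1$ in the second.

In round $j$, only move $i$ changes $\Pr(X<i)$, and it lowers this probability from $F_{r_{j-1}}(b_i)$ to $F_{r_j}(b_i)$. Just before that move, state $i-1$ has mass $F_{r_{j-1}}(b_i)-F_{r_{j'}}(b_{i-1})$, where $b_0=-\infty$. This is at least $h_{ji}$ because $F_{r_{j'}}(b_{i-1})\le F_{r_j}(b_i)$, by Assumption 1(ii) when $L<\infty$. So all moves are feasible.

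In any execution, the state $X_j$ after round $j$ is distributed as $q(Y_{r_j})$ and is nondecreasing in $j$. If $L<\infty$, the order of the moves ensures that $X_j-X_{j-1}\le1$.

Let $J_j$ correspond to the greedy execution after round $j$. By (A.1),
$$J_j(x,i)=\min\{J_{j-1}(x,i)+h_{ji},\ J_{j'}(x,i-1)\}.$$
The boundary values are $J_j(x,0)=F_0(x)$ and $J_0(x,i)=K_0(x,b_i)$. Lemma A.1 and induction on $j$ and then $i$ give
$$J_j(x,i)\ge K_{r_j}(x,b_i),\qquad i=1,\dots,m.\tag{A.2}$$

**Step 2: Passing to the limit.** In Steps 2 to 4, assume that either $T$ is finite or $L<\infty$. Take a sequence of grids with $b_1\to-\infty$, $b_m\to\infty$ and mesh tending to zero. If $T$ is finite, use all its doses. If $L<\infty$, let the $n$th grid use the multiples of $\eta=2^{-n}\eta_0$ in $[0,1]$, where $\eta_0=1$ unless stated otherwise.

Let $\lceil v\rceil=b_{\min\{q(v)+1,m\}}$, which tends to $v$ along the sequence. Given an execution on each grid, put $Z_{r_j}=b_{\min\{X_j+1,m\}}$. If $L<\infty$, interpolate linearly and keep $Z$ constant after the last grid dose. Then $Z$ satisfies (1), $Z_0=\lceil B\rceil$, and $Z_{r_j}$ is distributed as $\lceil Y_{r_j}\rceil$.

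These processes are tight in $\mathbb R^T$ or in $C[0,1]$, respectively. Any weak limit point satisfies (1) and has marginal $\mu_t$ at every grid dose. If $L<\infty$, the grid doses are dense and $t\mapsto\mu_t$ is weakly continuous by Assumption 1(ii). Hence every limit point is admissible.

**Step 3: Sufficiency of the inequalities.** Let $\pi\in\Pi(\mu_0,\mu_1)$ satisfy $K_\pi\le K_1$, and let $(V_0,V_1)\sim\pi$. By (A.2), the distribution $\rho$ of $(V_0,q(V_1))$ satisfies
$$J_\rho(x,i)=K_\pi(x,b_i)\le J_N(x,i),\qquad i=1,\dots,m.$$
Lemma A.2 gives an execution that results in $\rho$. For this execution, $(Z_0,Z_1)$ is distributed as $(\lceil V_0\rceil,\lceil V_1\rceil)$. By Step 2, $\pi\in\Theta$. Together with Lemma 2, this proves the first equality in (ii).

**Step 4: The extremal process.** Let $Y^*$ be a limit point of the greedy executions, and let $Y$ be any admissible process. By (A.2) and Lemma 2, at each grid dose $t$,
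$$\Pr(B\le x,\ Z_t>y)\ge\Pr(Y_0\le x,\ \lceil Y_t\rceil>y)\quad\text{for all }x,y.$$
Taking limits at continuity points and using right-continuity gives
$$\Pr(Y_0^*\le x,\ Y_t^*>y)\ge\Pr(Y_0\le x,\ Y_t>y)\quad\text{for all }x,y.\tag{A.3}$$
If $L<\infty$, both processes are continuous in probability, so (A.3) extends in the same way to all $t$.

Now fix $t>0$, $x$ and $y$. Choose a new sequence of grids that all contain the level $y$, with $\eta_0=t$ if $L<\infty$. Let $Y$ be a limit point of its greedy executions. For $y'>y$ and $b_m\ge y'$, (A.2) gives
$$K_t(x,y)\le\Pr(B\le x,\ Z_t>y)\le\Pr(B\le x,\ Z_t\ge y')+\mu_t((y,y')).$$
Apply the portmanteau theorem to the closed set $(-\infty,x]\times[y',\infty)$, and then let $y'\downarrow y$. This yields $K_t(x,y)\le\Pr(Y_0\le x,Y_t>y)$. With (A.3) and Lemma 2, it proves (i) for $t>0$. The case $t=0$ is Lemma A.1(a). The second equality in (ii) follows from (i).

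**Step 5: MTR with infinitely many doses.** Let $\mathcal P$ be the set of distributions on $\mathbb R^T$ with the given marginals, under weak convergence of finite-dimensional distributions. It is compact by the theorems of Prokhorov, Tychonoff and Kolmogorov. The map $P\mapsto P(Y_0\le x,Y_t>y)$ is continuous on $\mathcal P$, because the two indicators can be approximated in $L^1(\mu_0)$ and $L^1(\mu_t)$ by continuous functions with values in $[0,1]$.

Let $S\subset T$ be finite and contain $0$ and $1$. Restricting threshold paths to doses in $S$ can only increase (2). For $\pi$ with $K_\pi\le K_1$, consider the sets
$$\{P\in\mathcal P:\text{MTR holds on }S,\ (Y_0,Y_1)\sim\pi\},$$
$$\{P\in\mathcal P:\text{MTR holds on }S,\ P(Y_0\le x,Y_t>y)\ge K_t(x,y)\text{ for all }t\in S\text{ and all }x,y\}.$$
Both are closed and shrink as $S$ grows. Both are nonempty by Steps 3 and 4, taking the outcomes outside $S$ to be independent. By compactness, each family has a nonempty intersection over $S$. With Lemma 2, this proves (i) and (ii). ∎

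### Proof of Corollary 1

Since $\Delta\ge0$,
$$\max\{\Delta-\delta,0\}=\int\mathbf 1\{Y_0\le x,\ Y_1>x+\delta\}\,dx,$$
$$\Delta\,\mathbf 1\{Y_0\le\theta\}=\int\mathbf 1\{Y_0\le\min\{\theta,y\},\ Y_1>y\}\,dy.$$
Taking expectations and applying Theorem 1 gives the bounds in (i) and (ii). The mean of $\Delta$ is fixed, so the ordering of $E\max\{\Delta-\delta,0\}$ for all $\delta$ is the convex order.

If the equality in (iii) holds, $\Theta$ is a single point. If it fails, then by right-continuity it fails on a set of positive Lebesgue measure. By Fubini's theorem the two finite bounds in (i) then differ for some $\delta$. ∎

### Proof of Theorem 2

Let $(V_0,V_1)\sim\pi^\circ$. I construct a process from $V_0$ to $V_1$ that satisfies (1), and take its marginals. By Lemma 2 and Theorem 1, it suffices to find a path of cost $K_{\pi^\circ}(x,y)$ whenever $0\le y-x\le L$.

If $L<\infty$, let $Y_t=\max\{V_0,\ V_1-L(1-t)\}$. Use one plateau at level $x$, from $0$ to $r=1-(y-x)/L$. Its cost is
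$$\Pr(Y_0\le x<Y_r)=\Pr(V_0\le x,\ V_1>y).$$

If $L=\infty$, let $c(v)=1/(1+e^v)$. Set $Y_t=V_1$ if $t>c(V_0)$, and $Y_t=V_0$ otherwise. At $r=c(x)$, one has $Y_r=V_0$ if $V_0\le x$, and $Y_r=V_1$ otherwise. Use a plateau at $x$ from $0$ to $r$, and a plateau at $y$ from $r$ to $1$. The first costs $\Pr(V_0\le x<Y_r)=0$. The second costs $\Pr(Y_r\le y<V_1)=\Pr(V_0\le x,V_1>y)$. ∎

### Proof of Corollary 2

Necessity follows by splitting the event $\{V_0\le x,V_2>y\}$ according to whether $V_1>z$.

For sufficiency, apply strictly increasing transformations so that $\nu_j$ is concentrated on $(j,j+1)$. The assumed inequality persists for all real arguments, by taking limits. Theorem 2 with $L=\infty$ gives marginals on $[0,1/2]$ whose region has least element $\pi'$, and marginals on $[1/2,1]$ whose region has least element $\pi''$. Join the two families.

Any staircase from $(0,x)$ to $(1,y)$ splits at some point $(1/2,z)$. By Lemma 2, its cost is at least $K_{\pi'}(x,z)+K_{\pi''}(z,y)$. Hence $K_\pi(x,y)\le K_1(x,y)$ for $x\le y$. For $y<x$ there is equality, since $V_0<V_2$ under $\pi$. Theorem 1 gives an admissible process with $(Y_0,Y_1)\sim\pi$, and $(Y_0,Y_{1/2},Y_1)$ is the required vector. ∎

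### Proof of Theorem 3

**Part 1. The set is a $G_\delta$.** For fixed $(t,x,y)$, the quantity
$$K_t(x,y)-\max\{F_0(x)-F_t(y),0\}$$
is nonnegative. By (2), it is an infimum of continuous functions on $\mathcal M$, so its zero set is a $G_\delta$. By Theorem 1(i) and Lemma 2, MTR implies rank invariance exactly when all these quantities vanish.

It suffices to check rational $(t,x,y)$. Indeed, distribution functions are right-continuous, and a monotone process with weakly continuous marginals is continuous in probability. The set is thus a countable intersection of $G_\delta$ sets.

**Part 2. The set is dense.** Fix a family in $\mathcal M$. Let $O$ be an open dense subset of $(0,1)$ with small Lebesgue measure $\varepsilon$. Define
$$\psi(p)=\frac{\mathbf 1\{p\notin O\}}{1-\varepsilon},\qquad \Psi(p)=\int_0^p\psi(v)\,dv,\qquad \tilde F_t=\Psi\circ F_t.$$
The new family is stochastically increasing and has densities $\tilde f_t=\psi(F_t)f_t$. A change of variables gives $\|\tilde f_t-f_t\|_1=\int_0^1|\psi-1|=2\varepsilon$.

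For a continuous function $\chi$ on $[0,1]$, the map $t\mapsto\chi(F_t)f_t$ is continuous in $L^1$. Its distance from $\tilde f_t$ is $\int_0^1|\chi-\psi|$ for every $t$, and this can be made arbitrarily small. So the new family belongs to $\mathcal M$.

Let $Y$ be admissible for the new family. The ranks $U_t=\tilde F_t(Y_t)$ are uniform. Fix $p\in O$, put $u=\Psi(p)$, and choose $\gamma>0$ with $(p-\gamma,p+\gamma)\subset O$. By uniform continuity, $\sup_y|F_s(y)-F_t(y)|<\gamma$ whenever $s<t$ are close enough.

For such $s$ and $t$, choose $a$ with $F_s(a)=p$. Then $\tilde F_s(a)=\tilde F_t(a)=u$. Up to null sets,
$$\{U_t\le u\}\supset\{Y_t\le a\}\subset\{Y_s\le a\}\subset\{U_s\le u\}.$$
All four events have probability $u$, so they coincide almost surely. Finitely many such steps give $\{U_t\le u\}=\{U_0\le u\}$ almost surely, for every $t$.

The set $\Psi(O)$ is countable. It is dense in $[0,1]$ because $\Psi$ is continuous and onto. Hence $U_t=U_0$ almost surely. ∎

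### Proof of Corollary 3

The first claim follows by applying Theorem 1 to $T$ and to $\{0,1\}$.

For the second, let $h=\inf_{x\le z\le y}H(z)$. Paths with one plateau give $K_1(x,y)\le h$, so assume $h>0$. A staircase costs
$$\sum_{k=1}^nH(a_k)\{R_{t_k}(a_k)-R_{t_{k-1}}(a_k)\}\ \ge\ h\Big[1+\sum_{k=1}^{n-1}\{R_{t_k}(a_k)-R_{t_k}(a_{k+1})\}\Big]\ \ge\ h.$$
The first inequality uses that $R_t$ is nondecreasing in $t$, with $R_0=0$ and $R_1=1$.

In an exponential family, fix $t$ and $c\in(0,1)$. The signed measure $(1-c)\mu_0-\mu_t+c\mu_1$ has total mass zero and a convex density with respect to $\mu_t$. The set where this density is negative is therefore an interval. So its cumulative function $F_0-F_t-cH$ weakly rises from zero, then weakly falls, and then weakly rises to zero. It cannot be negative at one point and positive at a later one. Since it equals $H(R_t-c)$ on $\{H>0\}$ and $c$ is arbitrary, $R_t$ is nonincreasing there. ∎

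### Proof of Corollary 4

(i) For unimodal $g$ and $\ell\ge0$, the function $z\mapsto G(z+\ell)-G(z)$ is unimodal. Its derivative $g(z+\ell)-g(z)$ is nonnegative when the interval lies left of the mode, nonpositive when it lies right of the mode, and nonincreasing in between. On any compact interval, the function is therefore minimized at an endpoint.

Take a path from $(0,x)$ to $(1,y)$ and merge plateaus at equal levels. A plateau at level $a$ from $s$ to $t$ costs $G(a-\tau s)-G(a-\tau t)$. If $x<a<y$, slide this plateau along the adjacent rising segments, keeping its length fixed. Its cost is the mass of a moving interval of fixed length. It can thus be moved to a neighboring plateau, or to level $x$ or $y$, without raising the cost.

Repeating this leaves plateaus only at $x$ and $y$, of lengths $v/\tau$ and $(d-v)/\tau$ for some $v\in[0,d]$. Let $u=(1-\tau/L)(y-x)\ge0$, so that $x+u=y-\tau+d$. The cost is
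$$G(x)-G(y-\tau)+\{G(x+u-v)-G(x-v)\}.$$
The term in braces is unimodal in $v$, so the minimum is at $v=d$ or $v=0$. These give the two stated values.

(ii) Put $y=x+\delta$ and $A(z)=G(z)-G(z-d)$. By (i), $K_1(x,x+\delta)=\min\{A(x),A(x+u)\}$. The function $A$ is unimodal and symmetric about $d/2$, so
$$\int K_1(x,x+\delta)\,dx=2\int_{(u+d)/2}^\infty A(z)\,dz=2\int_{(u-d)/2}^{(u+d)/2}\bar G(z)\,dz.$$
Here $u-d=\delta-\tau$ and $u+d=\tau+\kappa\delta$. By Corollary 1(i), $\pi^*(\Delta>\delta)$ is minus the right derivative of this expression in $\delta$.

(iii) If $g$ is unimodal, (i) gives $K_1(x,y)=\min\{H(x),H(y)\}\ge\inf_{x\le z\le y}H(z)$. The reverse inequality always holds, so Corollary 3 applies.

If $g$ is not unimodal, there are $w_1<w_2$ such that
$$\underline g=\min_{[w_1,w_2]}g<\min\{g(w_1),g(w_2)\}.$$
Let $[c_1,c_2]\subset(w_1,w_2)$ be a connected component of the set of minimizers, possibly a single point. Choose $\tau>c_2-c_1$ with $[c_2-\tau,c_1+\tau]\subset[w_1,w_2]$, and put $x=c_2$ and $y=c_1+\tau$.

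For $z\in[x,y]$, the interval $[z-\tau,z]$ lies in $[w_1,w_2]$ and strictly contains $[c_1,c_2]$. Hence $\min_{[x,y]}H>\tau\underline g$. On the other hand, staircases that converge uniformly to the straight line from $(0,x)$ to $(1,y)$ have costs converging to
$$\tau\int_0^1g\big(c_2-t(c_2-c_1)\big)\,dt=\tau\underline g.$$
So $K_1(x,y)<\min_{[x,y]}H$, and the intermediate doses are informative. ∎
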